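# Kernel density estimation on a Riemannian manifold without pointwise curvature bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Risk bounds for Pelletier's kernel density estimator depend on the most curved point of the manifold, through their constants or through a ceiling on the bandwidth. We ask how much curvature information the estimator needs, for observations from a stationary $\alpha$-mixing process. For the integrated error, a lower bound on the *total* scalar curvature is enough, given bounds on the volume and the injectivity radius. The estimator then attains the Euclidean $L^1$ rate in every dimension, uniformly over manifolds. In dimensions two and three, its integrated variance has the exact Euclidean constant, again uniformly, and the $L^2$ rate needs no curvature assumption at all. In higher dimensions, smoothing $\lceil (d+3)/2\rceil$ times gives the $L^2$ rate with no curvature assumption. We construct tori on which the pointwise analogues fail for every bandwidth.

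**Key words:** Kernel density estimator, Riemannian manifolds, Mixing condition, Injectivity radius, Total scalar curvature.

## 1 Introduction

Kernel estimation of a density on a curved space was first developed for spheres (Hall et al. (1987)). On a general compact manifold $\mathcal M$, Pelletier (2005) divides a radial kernel by the volume density $\theta_x(y)$. This gives the bias its Euclidean form, but it puts the weight $1/\theta$ into the variance.

The estimator has been studied for independent data by Henry and Rodriguez (2009) and Lee et al. (2026), and for $\alpha$-mixing data by Abdillahi Isman et al. (2025). These works fix the manifold and control $1/\theta$ pointwise. For related estimators, the bounds of Berenfeld and Hoffmann (2021) depend on the reach, and those of Bae and Polonik (2026) on uniform bounds for the curvature tensor.

Abdillahi Isman et al. (2025) draw attention to the cost of such control. They require the bandwidth to stay below
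$$h^*=\min\Big\{\operatorname{inj}(\mathcal M),\frac{\pi}{2\sqrt\kappa}\Big\},$$
where $\kappa$ is the positive part of the largest sectional curvature. Their numerical study examines the conflict between this ceiling and the need for $nh^d$ to be large. Since $\kappa$ is a supremum, one very small bump can force a very small bandwidth everywhere.

*Does the risk of the estimator really feel the bump?* We show that the pointwise risk does and the integrated risk does not. For the latter, $h^*$ can be replaced by
$$h^\circ=\min\Big\{\operatorname{inj}(\mathcal M),\frac{\pi}{\sqrt{\max(0,-\bar\kappa)}}\Big\},$$
where $\bar\kappa$ is the *average* sectional curvature. On a surface, $\bar\kappa$ is determined by the area and the topology. We know of no published risk bound for this estimator that is uniform over manifolds of unbounded curvature.

The main step is Proposition 3.1, which says that $\theta^{-1/(d-1)}$ is close to $1$ in mean square. It starts from the Jacobi field formula of Berger and Kazdan (Besse (1978), Appendices D and E). Berger (1980) and Croke (1980) used their method to bound volumes from below. Here we need upper bounds on negative powers of $\theta$. Bonthonneau (2017) obtains such bounds pointwise, under bounded curvature. Averaging curvature along the geodesic flow goes back to Green (1963); see Kwong (2026) for recent averaged volume comparisons. Croke's isoperimetric inequality is also known to give curvature-free bounds for the heat kernel, but these do not control Pelletier's weight.

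Section 2 fixes the framework and Section 3 states the results. Section 4 contains examples, and Section 5 lists what remains open. All proofs are in Section 6.

## 2 General setting and notations

Let $\mathcal M$ be a smooth, compact, connected Riemannian manifold without boundary, of dimension $d\ge2$. Its volume measure is $\mu$, its volume is $V$, and $\|\cdot\|_p$ is the norm of $L^p(\mu)$. We write $m=d-1$, $\omega$ for the area of the unit sphere of $\mathbb R^d$, and
$$\bar\kappa=\frac1{d(d-1)V}\int_{\mathcal M}\operatorname{Scal}\,d\mu .$$
The average of a function over the unit tangent bundle $S\mathcal M$ is denoted by $\langle\cdot\rangle$, and $u$ is always the variable of integration. By Liouville's theorem, this average is invariant under the geodesic flow. We set $\gamma_u(t)=\exp(tu)$.

For $v\in T_x\mathcal M$ with $|v|<\operatorname{inj}(\mathcal M)$, let $\theta_x(\exp_xv)$ be the Jacobian of $\exp_x$ at $v$, and put
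$$z(v)=\theta_x(\exp_xv)^{-1/m}.$$

Let $(X_i)$ be a strictly stationary process in $\mathcal M$, with marginal density $f$ and strong mixing coefficients $\alpha(j)$. Pelletier's estimator is
$$\widehat f_n(x)=\frac1n\sum_{i=1}^nW(x,X_i),\qquad W(x,y)=\frac{1}{h^d\theta_x(y)}K\Big(\frac{d(x,y)}h\Big),$$
where $W(x,y)=0$ if $d(x,y)\ge h$. The kernel $W$ is symmetric (Besse (1978), Lemma 6.12). In normal coordinates, for $p\geq1$,
$$\int W(x,y)^p\psi(y)\,d\mu(y)=h^{-d(p-1)}\int_{|v|<1}K(|v|)^p\,z(hv)^{m(p-1)}\,\psi(\exp_xhv)\,dv.\tag{2.1}$$
Let $T$ be the integral operator with kernel $W$. Under **H1** below it is symmetric and Markov, so it is a contraction on every $L^p(\mu)$. We also write $R(K)=\int_{\mathbb R^d}K(|v|)^2dv$.

### Assumptions

Fix $L>0$, $\iota>0$ and $\nu>2$.

**H1:** $K:[0,\infty)\to[0,\infty)$ is Lipschitz, vanishes on $[1,\infty)$, and satisfies $\int_{\mathbb R^d}K(|v|)dv=1$.

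**H2:** $\alpha(j)\le Lj^{-\nu}$ for $j\ge1$.

**H3:** $0<h\le\iota\le\operatorname{inj}(\mathcal M)$ and $V\le L$.

**H4:** $f$ is of class $C^2$, with $\|f\|_\infty\le L$ and $\|\operatorname{Hess}f\|_2\le L$.

**H5:** For $j\ge1$, the pair $(X_0,X_j)$ has a density $f_j$ with $|f_j(x,y)-f(x)f(y)|\le L$.

**H6:** $\bar\kappa\ge-\pi^2/\iota^2$.

Unless stated otherwise, $C$ denotes a constant that depends only on $d,K,\nu,L,\iota$. **It does not depend on the manifold.**

### Comments on these assumptions

1. **H1**, **H2**, **H4** and **H5** are quantitative forms of the corresponding assumptions of Abdillahi Isman et al. (2025).

2. **H3** and **H6** together give $h\le\iota\le h^\circ$. They allow sectional curvatures of any size and either sign.

3. The condition $h<h^*/2$ is usually imposed to make $x$ the centre of the density $W(x,\cdot)$. For that purpose $h\le\operatorname{inj}(\mathcal M)/2$ suffices. If $|v|<h$, the unique shortest path between the points $\exp_x(\pm v)$ has midpoint $x$. Hence $d(y,\exp_xv)^2+d(y,\exp_x(-v))^2\ge2|v|^2$, with equality only for $y=x$. Integrating in $v$ shows that $x$ is the unique Fréchet mean.

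## 3 Non-asymptotic results

### 3.1 The volume density in mean square

Define
$$D(h)=\int_0^1(1-t)^2\big\langle (z(htu)-1)^2\big\rangle\,dt .$$

**Proposition 3.1** *Let $0<h\le\iota\le\operatorname{inj}(\mathcal M)$.*

*(a) Under **H6**, we have $D(h)\le(h/\iota)^2$.*

*(b) With no assumption on the curvature, $D(h)\le C_d\big(1+\log^+(V/\iota^d)\big)$, where $C_d$ depends only on $d$.*

By (a), the region where $\theta$ is far from $1$ carries on average only $O(h^2)$ of the mass of the kernel. This is the order of the bias.

### 3.2 Integrated errors

#### The bias term

On every manifold, under **H1**, **H3** and **H4**,
$$\|\mathbb E\widehat f_n-f\|_2\le\frac{h^2}2\,\|\operatorname{Hess}f\|_2\int_{\mathbb R^d}|v|^2K(|v|)\,dv.\tag{3.1}$$
The difficulty therefore lies in the stochastic term. We set $\varepsilon_h=h+h^{d(1-2/\nu)}$.

#### Mean integrated squared error in dimensions two and three

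**Theorem 3.2** *Let $d\in\{2,3\}$. Under **H1** to **H5**,*
$$\mathbb E\|\widehat f_n-f\|_2^2\le C\Big(h^4+\frac1{nh^d}\Big).$$
*If **H6** also holds, then*
$$\Big|\,nh^d\int_{\mathcal M}\operatorname{Var}\widehat f_n(x)\,d\mu(x)-R(K)\Big|\le C\varepsilon_h .$$

#### Mean integrated absolute error in every dimension

**Theorem 3.3** *Let $d\ge2$. Under **H1** to **H6**,*
$$\mathbb E\|\widehat f_n-\mathbb E\widehat f_n\|_1\le\Big(\frac{V\,(R(K)+C\varepsilon_h)}{nh^d}\Big)^{1/2}+Ch^{2d/(d-1)}.$$

To leading order, the first term is the usual Euclidean bound. The second is $o(h^2)$.

#### Removing the last curvature assumption

Let $\widehat f_n^{(k)}=T^{k-1}\widehat f_n$. This is the empirical measure smoothed $k$ times by Pelletier's kernel, and it is again a probability density.

**Theorem 3.4** *Let $d\ge4$ and $k=\lceil(d+3)/2\rceil$. Under **H1** to **H5**,*
$$\mathbb E\|\widehat f_n^{(k)}-f\|_2^2\le C\Big(h^4+\frac1{nh^d}\Big).$$

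Substituting the usual order of bandwidth in these three theorems and in (3.1) gives the following rates.

**Corollary 3.5** *Take $h=\iota n^{-1/(d+4)}$. Under **H1** to **H6**, in every dimension,*
$$\mathbb E\|\widehat f_n-f\|_1\le Cn^{-2/(d+4)}.$$
*Under **H1** to **H5** alone, the mean integrated squared error is at most $Cn^{-4/(d+4)}$, for $\widehat f_n$ if $d\le3$ and for $\widehat f_n^{(k)}$ if $d\ge4$.*

These are the classical minimax rates for twice differentiable densities and independent Euclidean data.

#### The most favourable geometry

Let $\operatorname{sn}$ solve $\operatorname{sn}''+\bar\kappa\operatorname{sn}=0$ with $\operatorname{sn}(0)=0$ and $\operatorname{sn}'(0)=1$.

**Proposition 3.6** *Assume **H1** and $h\le\operatorname{inj}(\mathcal M)$. For independent uniform observations,*
$$n\,\mathbb E\|\widehat f_n-f\|_2^2\ge\frac1{h^d}\int_{|v|<1}K(|v|)^2\Big(\frac{h|v|}{\operatorname{sn}(h|v|)}\Big)^{m}dv-\frac1V.$$
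*For $h<\operatorname{inj}(\mathcal M)$, equality holds if and only if $\mathcal M$ has constant sectional curvature.*

### 3.3 Failure of uniform pointwise consistency

The results above cannot be derived from a pointwise lower bound on $\theta$. Under the same assumptions, the pointwise error need not even tend to zero uniformly over manifolds.

**Theorem 3.7** *For each $d\ge2$ there are $c>0$ and $V_0<\infty$ with the following property. For every $n$, there are a smooth metric on the $d$-torus with*
$$\operatorname{inj}(\mathcal M)\ge1,\qquad V\le V_0,\qquad\bar\kappa=0,$$
*and a point $x$ such that*
$$\mathbb E|\widehat f_n(x)-f(x)|\ge c\,f(x)$$
*for every process with uniform marginal $f=1/V$, every kernel satisfying **H1** and every $h\in(0,1]$. The metric can be chosen with $\kappa$ arbitrarily large.*

## 4 Illustrations

**Surfaces.** The Gauss–Bonnet formula gives $\bar\kappa=2\pi\chi(\mathcal M)/V$. Thus $h^\circ=\operatorname{inj}(\mathcal M)$ for *every* metric on the sphere or the torus. On an orientable surface of genus $g\ge2$,
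$$h^\circ=\min\Big\{\operatorname{inj}(\mathcal M),\sqrt{\frac{\pi V}{4(g-1)}}\Big\}.$$

**The cost of the ceiling $h^*$.** Consider independent uniform data on the tori of Theorem 3.7, with $d=2$. By Proposition 3.6, every $h<h^*$ gives
$$n\,\mathbb E\|\widehat f_n-f\|_2^2\ge\frac{4\kappa R(K)}{\pi^2}-\frac1V.$$
For each $n$, the right-hand side can be made arbitrarily large. On the same tori, the bandwidth $n^{-1/6}$ ignores the ceiling and gives a risk of at most $Cn^{-2/3}$.

**The dimension in Theorem 3.2.** Take the unit sphere $\mathbb S^d$, $\iota=\pi$, independent uniform data and the Epanechnikov kernel $K(t)\propto(1-t^2)_+$. The integrated variance is governed by
$$\int_0^1K(t)^2\,t^m\Big(\frac{ht}{\sin ht}\Big)^mdt.$$
At $h=\pi$ the integrand has order $(1-t)^{3-d}$ near $t=1$. So the risk is unbounded as $h\uparrow\pi$ when $d\geq4$, and Theorem 3.2 as stated is false in those dimensions.

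## 5 Conclusion

For integrated losses, Pelletier's estimator does not need a pointwise curvature bound. A lower bound on the total scalar curvature suffices. Even this can be dropped from the rate, directly in dimensions two and three and after repeated smoothing in higher dimensions. For pointwise losses, some further geometric control is necessary.

Two questions about the unmodified estimator in dimension $d\ge4$ are not settled here. One is whether **H6** can be removed from the $L^1$ rate. The other is whether the $L^2$ bound holds when $h\le\operatorname{inj}(\mathcal M)/2$.

## 6 Proofs

Fix $u\in S\mathcal M$ and a parallel orthonormal frame of $\dot\gamma_u^\perp$. Let $A(s,\cdot)$ be the $m\times m$ solution of the Jacobi equation $A''+\mathcal RA=0$ with $A(s,s)=0$ and $\partial_tA(s,s)=I$. For $0<t-s<\iota$, put $a(s,t)=(\det A(s,t))^{1/m}>0$. Then $z(ru)=r/a(0,r)$. By Liouville's theorem, $a(s,t)$ and $a(0,t-s)$ have the same distribution on $S\mathcal M$.

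**Lemma 6.1** *Let $0<s<t<t'<\iota$.*

*(i) $\partial_s\partial_t\log a(s,t)\ge a(s,t)^{-2}$.*

*(ii) $a(0,t)\,a(s,t')\ge a(0,s)\,a(t,t')+a(0,t')\,a(s,t)$.*

*(iii) For $0<c<\iota$ and measurable $g\ge0$,*
$$\int_0^c\!\!\int_c^\iota\frac{g(s)g(t)}{a(s,t)}\,dt\,ds\le\pi\Big(\int_0^cg^2\Big)^{1/2}\Big(\int_c^\iota g^2\Big)^{1/2}.$$

### Proof of Lemma 6.1

Let $B=A(0,\cdot)$ and $b=a(0,\cdot)$, and let $\Phi$ be a symmetric primitive of $(B^TB)^{-1}$ on $(0,\iota)$. Put $E=\Phi(t)-\Phi(s)$. Since $B'B^{-1}$ is symmetric, $B(t)EB(s)^T$ solves the Jacobi equation in $t$, with the same initial data as $A(s,\cdot)$. This gives the Berger–Kazdan formula
$$A(s,t)=B(t)\,E\,B(s)^T,\qquad \frac{a(s,t)}{b(s)b(t)}=(\det E)^{1/m}.$$
Consequently,
$$\partial_s\partial_t\log\det A=\operatorname{tr}\big(E^{-1}\Phi'(s)E^{-1}\Phi'(t)\big)=\|A(s,t)^{-1}\|_{HS}^2\ge m\,a(s,t)^{-2},$$
by the arithmetic–geometric mean inequality. This is (i).

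Minkowski's determinant inequality says that $\det^{1/m}$ is superadditive on positive matrices. Hence $a(s,t)/(b(s)b(t))$ is a superadditive function of the interval $[s,t]$. Clearing denominators gives (ii).

Let $\phi$ be a primitive of $b^{-2}=(\det\Phi')^{1/m}$. The integral form of the same inequality gives
$$\frac1{a(s,t)}\le\frac{\sqrt{\phi'(s)\phi'(t)}}{\phi(t)-\phi(s)}.$$
Substitute $\xi=\phi(c)-\phi(s)$ and $\eta=\phi(t)-\phi(c)$, and set $G(\xi)=g(s)/\sqrt{\phi'(s)}$ and $H(\eta)=g(t)/\sqrt{\phi'(t)}$. These substitutions preserve the $L^2$ norms. So (iii) follows from Hilbert's inequality
$$\int_0^\infty\!\!\int_0^\infty\frac{G(\xi)H(\eta)}{\xi+\eta}\,d\xi\, d\eta\le\pi\|G\|_{L^2}\|H\|_{L^2}.\qquad\square$$

For $0<r<\iota$, define
$$\ell(r)=\langle\log a(0,r)\rangle,\qquad\sigma=e^{\ell},\qquad\lambda(r)=\ell(r)-\log r=-\langle\log z(ru)\rangle.$$
The function $\lambda$ is smooth on $[0,\iota)$ and $\lambda(0)=0$. Since $\langle\log a(s,t)\rangle=\ell(t-s)$, Lemma 6.1(i) and Jensen's inequality give
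$$-\ell''(r)\ge\langle a(0,r)^{-2}\rangle\ge e^{-2\ell(r)}.\tag{6.1}$$

**Lemma 6.2** *For $0<r<\iota$,*
$$\frac\iota\pi\sin\frac{\pi r}\iota\le\sigma(r)\le\operatorname{sn}(r).$$
*Equality on the right, for one value of $r$, forces constant sectional curvature. Moreover $\lambda(r)\le C_d\Lambda$, where $\Lambda=1+\log^+(V/\iota^d)$.*

### Proof of Lemma 6.2

Rescale the metric so that $\iota=1$.

*The lower bound.* We use the maximum principle argument of Ahlfors (1938). On $(\epsilon,1-\epsilon)$, the function
$$\ell_\epsilon(r)=\log\Big(\frac{1-2\epsilon}\pi\sin\frac{\pi(r-\epsilon)}{1-2\epsilon}\Big)$$
satisfies $-\ell_\epsilon''=e^{-2\ell_\epsilon}$. The difference $\ell-\ell_\epsilon$ tends to $+\infty$ at both ends. At its minimum, (6.1) gives $e^{-2\ell}\le-\ell''\le-\ell_\epsilon''=e^{-2\ell_\epsilon}$. Hence $\ell\ge\ell_\epsilon$ throughout, and we let $\epsilon\to0$.

*The upper bound.* The symmetric matrix $U=B'B^{-1}$ satisfies $U'+U^2+\mathcal R=0$. We have $\ell'=\langle\operatorname{tr}U\rangle/m$. By Liouville's theorem, $\langle\operatorname{tr}\mathcal R(r)\rangle=\langle\operatorname{Ric}(u,u)\rangle=m\bar\kappa$. The Cauchy–Schwarz inequality now gives
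$$\ell''=-\frac{\langle\operatorname{tr}U^2\rangle}m-\bar\kappa\le-(\ell')^2-\bar\kappa .$$
Thus $\sigma''+\bar\kappa\sigma\le0$, with $\sigma(0)=0$ and $\sigma'(0)=1$. As long as $\operatorname{sn}>0$, it follows that $\sigma'\operatorname{sn}-\sigma\operatorname{sn}'\le0$, so $\sigma/\operatorname{sn}$ is nonincreasing from the value $1$. Since $\sigma>0$, the function $\operatorname{sn}$ has no zero in $(0,1)$, and $\sigma\le\operatorname{sn}$ there.

If equality holds at $r$, it holds in Cauchy–Schwarz on all of $(0,r)$. Then $U=(\operatorname{sn}'/\operatorname{sn})I$ for every $u$, and hence $\mathcal R=\bar\kappa I$.

*The bound by the volume.* By Jensen's inequality, $\omega\int_0^1\sigma^m$ is at most the average volume of a ball of radius $1$. So it is at most $V$.

Suppose that $\ell(r_0)\ge0$. Choose $r_1\in\{1/4,3/4\}$ with $|r_1-r_0|\ge1/4$. We have $\ell(r_1)\ge-2$, and $\ell$ is concave by (6.1). Hence $\ell\ge\ell(r_0)/2-1$ on an interval of length $1/8$. This proves $\sup\ell\le C_d\Lambda$, which settles the case $r\ge1/4$.

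For $r<1/4$, apply Lemma 6.1(ii) with $(s,t,t')=(\frac14,\frac14+r,\frac12+r)$. The geometric mean $F\mapsto\exp\langle\log F\rangle$ is multiplicative and superadditive, so
$$\sigma(r)\,\sigma(\tfrac12+r)\le\sigma(\tfrac14+r)^2-\sigma(\tfrac14)^2\le2\sigma(\tfrac14+r)^2\big(\ell(\tfrac14+r)-\ell(\tfrac14)\big).$$
By concavity, the last bracket is at most $8r(\ell(\frac14)-\ell(\frac18))\le C_d\Lambda r$. Also $\sigma(\frac12+r)\ge1/(\pi\sqrt2)$. After enlarging $C_d$, we obtain $\sigma(r)\le re^{C_d\Lambda}$. $\square$

### Proof of Proposition 3.1

By Fatou's lemma we may assume $h<\iota$. For $z>0$ we have $(z-1)^2\le z^2-1-2\log z$. By (6.1), $\langle z(ru)^2\rangle\le-r^2\ell''=1-r^2\lambda''$. Therefore
$$\langle(z(ru)-1)^2\rangle\le2\lambda(r)-r^2\lambda''(r).$$
Multiply by $(h-r)^2$ and integrate by parts twice over $[0,h]$. There are no boundary terms, because $r^2(h-r)^2$ vanishes to second order at both ends. The result is
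$$D(h)\le\int_0^12t(4-5t)\,\lambda(ht)\,dt.\tag{6.2}$$

On $[4/5,1]$ the weight is nonpositive, so we use the lower bound of Lemma 6.2. The function $-\log(\sin x/x)$ is a power series in $x^2$ with nonnegative coefficients and no constant term. Since $\sin\pi t\ge\pi t(1-t)$, we get
$$-\lambda(ht)\le\frac{h^2}{\iota^2}\log\frac{\pi t}{\sin\pi t}\le\frac{h^2}{\iota^2}\log\frac1{1-t}.$$
This interval therefore contributes at most
$$\frac{2h^2}{\iota^2}\int_0^{1/5}(1-5s)\log\frac1s\,ds=\frac{h^2}{\iota^2}\Big(\frac{\log5}5+\frac3{10}\Big)\le0.63\,\frac{h^2}{\iota^2}.$$

On $[0,4/5]$ we use the upper bounds. Under **H6**, $\operatorname{sn}(r)\le\frac\iota\pi\sinh\frac{\pi r}\iota$, and so $\lambda(r)\le\pi^2r^2/(6\iota^2)$. The contribution is then at most
$$\frac{\pi^2}6\cdot\frac{512}{3125}\cdot\frac{h^2}{\iota^2}\le0.27\,\frac{h^2}{\iota^2}.$$
This proves (a). Using $\lambda\le C_d\Lambda$ instead proves (b). $\square$

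### Proof of the result (3.1)

Apply Taylor's formula along geodesics in (2.1), with $p=1$. The linear term cancels by symmetry, and
$$Tf(x)-f(x)=\omega\int_0^1K(t)t^m\int_0^{ht}(ht-s)H_s(x)\,ds\,dt.$$
Here $H_s(x)$ is the mean of $\operatorname{Hess}f(\dot\gamma_u(s),\dot\gamma_u(s))$ over the unit vectors $u$ at $x$. Jensen's inequality and Liouville's theorem give $\|H_s\|_2\le\|\operatorname{Hess}f\|_2$. Minkowski's integral inequality finishes the proof. $\square$

The usual covariance bound under mixing involves the supremum of the kernel, which is not controlled here. We avoid it by interpolation, a method developed for measures of dependence by Bradley and Bryc (1985).

**Lemma 6.3** *Assume **H2** to **H5**. Let $G\ge0$ satisfy $\int G(x,y)d\mu(y)\le1$ for all $x$, and suppose that $Q=\iint G^2<\infty$. Then*
$$\Big|\,n\int\operatorname{Var}\Big(\frac1n\sum_{i=1}^nG(x,X_i)\Big)d\mu(x)-\iint G(x,y)^2f(y)\,d\mu(y)d\mu(x)\Big|\le C(1+Q^{2/\nu}).$$

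### Proof of Lemma 6.3

Consider the operator with kernel $f_j-f\otimes f$. By **H5**, its norm from $L^1$ to $L^\infty$ is at most $L$.

For bounded real functions, Ibragimov's inequality states that $|\operatorname{Cov}(\psi(X_0),\chi(X_j))|\le4\alpha(j)\|\psi\|_\infty\|\chi\|_\infty$. So the norm of the operator from complex $L^\infty$ to $L^1$ is at most $16\alpha(j)$. By the Riesz–Thorin theorem, its norm on $L^2$ is at most $4\sqrt{L\alpha(j)}\le4Lj^{-\nu/2}$. Therefore
$$\int\big|\operatorname{Cov}(G(x,X_0),G(x,X_j))\big|\,d\mu(x)\le\min\{LV,\,4LQj^{-\nu/2}\}.$$
Since $\nu>2$, the sum over $j\ge1$ is at most $CQ^{2/\nu}$. The only other term is $\int(\mathbb EG(x,X_0))^2d\mu(x)$, which is at most $L^2V$. $\square$

### Proof of Theorem 3.2

For $m\le2$ we have $|z^m-1|\le2|z-1|+(z-1)^2$, and **H1** gives $K(t)\le C(1-t)$ on $[0,1]$. Using the symmetry of $W$, integrate first in $x$ by (2.1). The Cauchy–Schwarz inequality then gives, for $\psi=f$ and for $\psi=1$,
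$$\Big|h^d\iint W(x,y)^2\psi(y)\,d\mu(x)d\mu(y)-R(K)\int\psi\,d\mu\Big|\le C\big(\sqrt{D(h)}+D(h)\big).$$
By Proposition 3.1, the right-hand side is at most $C$ in general and at most $Ch$ under **H6**. In particular $\iint W^2\le Ch^{-d}$. Both assertions now follow from Lemma 6.3 and (3.1). $\square$

### Proof of Theorem 3.3

The left-hand side is at most $2$, so we may assume $h\le\iota/2$. Proposition 3.1(a) gives
$$\int_0^1\langle(z(htu)-1)^2\rangle\,dt\le8D(2h)\le Ch^2.\tag{6.3}$$
Put $\tau=2(\iota/h)^{1/m}$. Split $W=W_1+W_2$, where $W_1=W\,1_{\{\theta\ge\tau^{-m}\}}$. Both parts are symmetric. Since $\tau\geq2$,
$$z^m1_{\{z\le\tau\}}\le1+C|z-1|+\tau^m(z-1)^2,\qquad1_{\{z>\tau\}}\le4\tau^{-2}(z-1)^2.$$
Together with (2.1) and (6.3), these inequalities give
$$h^d\iint W_1^2f\le R(K)+Ch,\qquad h^d\iint W_1^2\le C,\qquad\iint W_2f\le Ch^{2+2/m}.$$

By Lemma 6.3, the part of the estimator built from $W_1$ has integrated variance at most $(R(K)+C\varepsilon_h)/(nh^d)$. The Cauchy–Schwarz inequality turns this into the first term of the bound. The centred part built from $W_2$ has expected $L^1$ norm at most $2\iint W_2f$, which gives the second term. $\square$

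### Proof of Theorem 3.4

Since $T$ is a contraction, $\|T^kf-f\|_2\le k\|Tf-f\|_2\le Ch^2$. Let $W^{(k)}$ be the kernel of $T^k$. By Lemma 6.3 and Proposition 3.1(b), it suffices to prove
$$\iint(W^{(k)})^2\le C\big(1+\sqrt{D(h)}\big)Vh^{-d},\tag{6.4}$$
with $C$ depending only on $d$ and $K$. This inequality is invariant under rescaling, so we take $h=1\le\iota$. In the rest of this proof, constants depend only on $d$ and $K$.

*Step 1: $T$ improves integrability.* We prove a curvature-free form of the X-ray estimate of Drury (1984). Let $\psi\ge0$ be bounded and measurable. Put $F=\psi^{(d+1)/2}$ and
$$I(u)=\int_0^1\psi(\gamma_u(t))\,dt,\qquad J(u)=\iint_{0<s<t<1}F(\gamma_u(s))F(\gamma_u(t))\,a(s,t)^m\,ds\,dt.$$
If $I(u)>0$, choose $c$ that splits this integral into two equal halves. Let $g=\sqrt{\psi\circ\gamma_u}$ on $(0,1)$, and $g=0$ elsewhere. Hölder's inequality with exponents $d/m$ and $d$, followed by Lemma 6.1(iii), gives
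$$\Big(\frac I2\Big)^2=\iint_{s<c<t}g(s)^2g(t)^2\le\Big(\iint_{s<c<t}\frac{g(s)g(t)}{a(s,t)}\Big)^{m/d}J^{1/d}\le\Big(\frac{\pi I}2\Big)^{m/d}J^{1/d}.$$
Thus $(I/2)^{d+1}\le\pi^mJ$.

By Liouville's theorem and polar coordinates, $V\langle J\rangle\le\omega^{-1}\|F\|_1^2$. Moreover, $T\psi(x)$ is at most $\omega\|K\|_\infty$ times the mean of $I(u)$ over the unit vectors at $x$. Hence
$$\|T\psi\|_{d+1}\le C\|\psi\|_{(d+1)/2}.$$

*Step 2: iteration.* By duality and the Riesz–Thorin theorem, $\|T\|_{L^p\to L^q}\le C$ whenever $(1/p,1/q)$ lies in the convex hull of
$$(0,0),\qquad\Big(\frac2{d+1},\frac1{d+1}\Big),\qquad\Big(\frac d{d+1},\frac{d-1}{d+1}\Big),\qquad(1,1).$$
Define
$$\frac1{p_1}=1-\frac1{2(d+1)},\qquad\frac1{p_j}=\max\Big\{1-\frac{j-1}{d+1},\frac12\Big\}\quad(j\ge2).$$
Every pair $(1/p_j,1/p_{j+1})$ lies in this hull, and $p_k=2$.

Write $W_x=W(x,\cdot)$, so that $W^{(k)}(x,\cdot)=T^{k-1}W_x$ and $\|W_x\|_1=1$. Hölder's inequality gives
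$$\|W^{(k)}(x,\cdot)\|_2^2\le C\|W_x\|_{p_1}^2\le C\|W_x\|_{d/m}^{d/(d+1)}\le C\Big(1+\int W_x^{d/m}d\mu\Big).$$
Finally, by (2.1) and **H1**,
$$\iint W^{d/m}\le CV\int_0^1(1-t)\langle z(tu)\rangle\,dt\le CV\big(1+\sqrt{D(1)}\big).$$
This proves (6.4). $\square$

### Proof of Proposition 3.6

The estimator is unbiased here, and $n\,\mathbb E\|\widehat f_n-f\|_2^2=V^{-1}\iint W^2-V^{-1}$. Take $\iota=\operatorname{inj}(\mathcal M)$. Jensen's inequality and Lemma 6.2 give
$$\langle z(ru)^m\rangle\ge\Big(\frac r{\sigma(r)}\Big)^m\ge\Big(\frac r{\operatorname{sn}(r)}\Big)^m.$$
Inserting this in (2.1) proves the inequality. Equality forces $\sigma(r)=\operatorname{sn}(r)$ for some $r>0$, and hence constant curvature. Conversely, constant curvature gives $a(0,r)=\operatorname{sn}(r)$. $\square$

### Proof of Theorem 3.7

We place a sequence of weak lenses in front of $x$. Together they squeeze a fixed sector of geodesics into a set of very small area. Each lens contains enough negative curvature to prevent conjugate points, an idea that appears in Gulliver (1975). In this proof, constants depend only on the profile $\varrho$ of Step 1.

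*Step 1: a curvature profile.* Let $\Omega$ be the closed disc of centre $(2,0)$ and radius $1$ in the $(t,y)$-plane. Choose smooth functions $\varrho_0$ and $\chi\ge0$, even in $y$ and supported in the interior of $\Omega$, such that $\chi>0$ on $\operatorname{supp}\varrho_0$ and
$$\int\varrho_0(t,0)\,dt<0<\int t\,\varrho_0(t,0)\,dt.$$
Put $\varrho=\varrho_0-My^2\chi$, where $M>0$.

The lines that meet $\operatorname{supp}\varrho_0$ form a compact family. Along the axis $y=0$, the integral of $\varrho$ is negative. Along every other line of the family, the integral of $y^2\chi$ is positive. By compactness, for large $M$ there is $c_1>0$ such that $\varrho$ has integral at most $-2c_1$ along every line of the family. Fix such an $M$.

Note that $\varrho\le0$ outside $\operatorname{supp}\varrho_0$. By continuity, there are $c_2>0$ and $\zeta_0\in(0,1)$ such that
$$\int t\,\varrho(t,t\zeta)\,dt\ge2c_2\qquad\text{for }|\zeta|\le\zeta_0.$$

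*Step 2: one lens.* Let $0<w\le\epsilon$, and let $e$ be a smooth function on $[-1,1]$ with $\|e\|_{C^1}\le\epsilon$. For $t\ge1/2$ and $|\zeta|\le1$, define $\beta$ by
$$\beta_{tt}+\epsilon\varrho(t,t\zeta)\beta=0,\qquad\beta=t+e(\zeta)\ \text{ for }t\le1.$$
Then $\beta=t+O(\epsilon)$ in $C^1$ for $t\le3$, and $\beta=t+e(\zeta)$ near $|\zeta|=1$. For $t\ge3$, the function $\beta$ is affine in $t$, with slope $P(\zeta)=1-\epsilon\int\varrho\beta\,dt$. Hence, for small $\epsilon$, we have $\beta>0$ and
$$|P-1|\le C_1\epsilon,\qquad P(\zeta)\le1-c_2\epsilon\ \text{ for }|\zeta|\le\zeta_0.\tag{6.5}$$
The metric $dt^2+w^2\beta^2d\zeta^2$ has Gauss curvature $\mathcal K=\epsilon\varrho$. We regard $\Omega$ as a subset of its domain through $y=t\zeta$.

Take a geodesic through a point of $\operatorname{supp}\varrho_0$, and follow it in both directions until it first meets $\partial\Omega$. We claim that for small $\epsilon$, uniformly in $w$ and $e$, this arc satisfies
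$$\int\big(Y'^2-\mathcal KY^2\big)\,ds\ge0\qquad\text{for all }Y\in H^1,\tag{6.6}$$
with no boundary condition on $Y$.

The nonzero Christoffel symbols are
$$\Gamma^t_{\zeta\zeta}=-w^2\beta\beta_t,\qquad\Gamma^\zeta_{t\zeta}=\beta_t/\beta,\qquad\Gamma^\zeta_{\zeta\zeta}=\beta_\zeta/\beta.$$
On $\Omega$ they differ by $O(\epsilon)$ from $0$, $1/t$ and $0$ respectively. The latter symbols define the connection whose geodesics are the straight lines of the $(t,y)$-plane.

Give the arc an affine parameter $\tau$ with Euclidean speed $1$ at the chosen point. The arc is then $O(\epsilon)$-close in $C^1$ to a chord of $\Omega$. For small $\epsilon$, its parameter interval has length at most $3$, and $\int\varrho\,d\tau\le-c_1$.

Let $Y_0$ be the value of $Y$ at an endpoint, and let $Z^2=\int Y_\tau^2\,d\tau$. Then $|Y-Y_0|\le\sqrt3Z$, so
$$\int\varrho Y^2d\tau\le-c_1Y_0^2+C|Y_0|Z+CZ^2\le C'Z^2.$$
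The Riemannian speed $\varsigma$ of the arc is constant and at most $C$. The left-hand side of (6.6) is therefore at least $\varsigma^{-1}(1-C'\varsigma^2\epsilon)Z^2$, which is nonnegative for small $\epsilon$. This proves the claim, and we fix such an $\epsilon$.

*Step 3: a sequence of lenses.* We construct smooth metrics $g_j=dr^2+b_j(r,\varphi)^2d\varphi^2$ on the plane, in polar coordinates with $\varphi\in[-\pi,\pi]$. Each $b_j$ will be even in $\varphi$, positive for $r>0$, and equal to $r$ near the origin. For $r\ge R_j$ it will have the form $p_j(\varphi)r+q_j(\varphi)$, with $p_j>0$.

Start with $b_0=r$ and $R_0=1$. Take a small $w_0\le\epsilon$ and put
$$\varphi_0=\zeta_0w_0,\qquad\psi_j(\varphi)=\int_0^\varphi p_j,\qquad w_j=\psi_j(\varphi_0)/\zeta_0.$$
For $R>2R_j$, use the coordinates $t=r/R$ and $\zeta=\psi_j(\varphi)/w_j$. On the region $t\ge1/2$, $|\zeta|\le1$, we have
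$$g_j=R^2\big(dt^2+w_j^2(t+e)^2d\zeta^2\big),\qquad e=\frac{q_j}{Rp_j}.$$
Choose $R$ so large that $\|e\|_{C^1}\le\epsilon$, and replace $t+e$ by $\beta$ on this region. This defines $g_{j+1}$, with $R_{j+1}=3R$ and $p_{j+1}=p_jP$ for $|\zeta|\le1$.

By (6.5),
$$w_{j+1}\le(1-c_2\epsilon)w_j,\qquad|\psi_{j+1}(\pi)-\psi_j(\pi)|\le C_1\epsilon w_j.$$
Consequently,
$$w_j\to0,\qquad|\psi_j(\pi)-\pi|\le C_1w_0/c_2.\tag{6.7}$$
For small $w_0$ we therefore have $w_j\le w_0<\psi_j(\pi)$ at every stage. So the region $|\zeta|\le1$ always fits in the plane, and the induction continues.

Each metric $g_N$ is complete, because its radial geodesics are defined for all time. Its curvature vanishes outside $N$ disjoint copies of $\Omega$. Along any geodesic, the points of positive curvature lie in arcs of the type considered in Step 2, and distinct arcs do not overlap. By (6.6), the index form of every geodesic segment is nonnegative. Hence $g_N$ has no conjugate points. By the Cartan–Hadamard theorem, it has no closed geodesics either.

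*Step 4: closing the surface.* Divide all lengths of $g_N$ by a large number $\rho$, and let $r$ now denote the new distance from the origin $x$. As $\rho\to\infty$:

- the area of the sector $\Sigma=\{r<1,\ |\varphi|\le\varphi_0\}$ tends to $\zeta_0w_N$;
- the area of the unit disc tends to $\psi_N(\pi)$;
- the largest curvature tends to $+\infty$;
- with $\vartheta=\pi\psi_N(\varphi)/\psi_N(\pi)$, the metric on $1\le r\le6$ converges smoothly to $dr^2+(\psi_N(\pi)/\pi)^2r^2d\vartheta^2$.

Insert this metric in the flat torus $\mathbb R^2/(20\mathbb Z)^2$, using the coordinates $(r,\vartheta)$ on the annulus. Keep the constructed metric on $r\le5$ and the flat metric outside $r<6$, and interpolate with a fixed cutoff. By (6.7), for large $\rho$ the result is $O(w_0)$-close in $C^2$ to the flat metric outside the unit disc, uniformly in $N$.

Now fix $w_0$ small, independently of $N$. The total area then lies between $1$ and $500$, and outside the unit disc the curvature is at most $1$. That outer region also contains no closed geodesic of length at most $2$. Indeed, such a geodesic would lift to a closed plane curve of Euclidean length at most $3$ and curvature $O(w_0)$, whereas a closed plane curve has total curvature at least $2\pi$.

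A geodesic segment of length at most $2$ lies either inside $\{r<5\}$ or outside the unit disc. In both cases it contains no pair of conjugate points and is not a closed geodesic. Klingenberg's lemma states that the injectivity radius of a compact manifold is the minimum of its conjugate radius and half the length of its shortest closed geodesic. Hence $\operatorname{inj}\ge1$. The Gauss–Bonnet formula gives $\bar\kappa=0$.

For $d>2$, take the product with the flat torus $(\mathbb R/2\mathbb Z)^{d-2}$, and replace $\Sigma$ by its product with that torus. We still have $\operatorname{inj}\ge1$ and $\bar\kappa=0$, and the volume is at most $V_0=500\cdot2^{d-2}$.

*Step 5: the error at $x$.* Given $n$, choose $N$ and then $\rho$ so large that $\mu(\Sigma)/V\le\varphi_0/(2\pi n)$. By (2.1) and rotation invariance in $T_x\mathcal M$,
$$\int_\Sigma W(x,y)\,d\mu(y)=\frac{\varphi_0}\pi\qquad\text{for every }h\le1.$$
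Let $\widetilde f=n^{-1}\sum_iW(x,X_i)1_{\{X_i\notin\Sigma\}}$. Then $\mathbb E\widetilde f=(1-\varphi_0/\pi)f$. Moreover $\widehat f_n(x)=\widetilde f$, except on an event of probability at most $n\mu(\Sigma)/V$. Since $\mathbb E\widehat f_n(x)=f$,
$$\mathbb E|\widehat f_n(x)-f|=2\,\mathbb E\big(f-\widehat f_n(x)\big)_+\ge2\,\mathbb E(f-\widetilde f\,)_+-2f\,\frac{n\mu(\Sigma)}V\ge\frac{\varphi_0}\pi\,f.$$
The theorem follows with $c=\varphi_0/\pi$. $\square$
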